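\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Left}{Left}
\DeclareMathOperator{\MM}{MM}
\newcommand{\SO}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cU}{\mathcal U}
\newcommand{\brk}{\underline{\mathrm R}}

\title{Deterministic Computation of Quasiseparable Orders\\ and Bruhat Generators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

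\begin{abstract}
The quasiseparable order $s$ of an $n\times n$ matrix $M$ is the largest rank of a block lying strictly above or strictly below its diagonal. Pernet [ISSAC'16] computes it deterministically, together with a Bruhat generator, in $O(n^2s^{\omega-2})$ field operations. We give a deterministic algorithm using $O(n^{\omega_\gamma+\eps})$ operations when $s\le n^\gamma$, where $\omega_\gamma$ is the exponent of the $n\times n^\gamma$ by $n^\gamma\times n$ matrix product. When given a valid bound $t\ge s$, it uses $\SO(|M|+nts^{\omega-2})$ operations, where $|M|$ is the size of the dense or sparse input. For $t=O(s)$ this is $\SO(|M|+ns^{\omega-1})$. More generally, the cost adapts to the rank at each position along the diagonal and to the bound supplied for that position. The algorithm needs an element of multiplicative order at least $10n$, taken in an extension if the field is small. For dense inputs over an algebraically closed field of characteristic zero, we prove that its cost is optimal up to a factor $n^\eps$ among deterministic algebraic algorithms, for every sequence of ranks and of positive bounds.
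\end{abstract}

\section{Introduction}

Inverting a band matrix destroys its zeros but preserves the low rank of its off-diagonal blocks. Quasiseparable matrices, introduced by Eidelman and Gohberg~\cite{EG99}, are defined by this rank property.

\begin{definition}
Let $M$ be an $n\times n$ matrix over a field $K$. Its quasiseparable orders are
\[
r_L=\max_{1\le k<n}\rank M_{k+1..n,\,1..k},\qquad
r_U=\max_{1\le k<n}\rank M_{1..k,\,k+1..n}.
\]
Its \emph{local order} $s_k$ is the larger of the two ranks of index $k$. We write $s=\max_k s_k=\max(r_L,r_U)$.
\end{definition}

Pernet~\cite{Per16} related these orders to the rank profile matrix of~\cite{DPS15} and introduced the Bruhat generator, which represents $M$ by $O(ns)$ field elements. His main results compute the orders and the generator deterministically in $O(n^2s^{\omega-2})$ operations; see also~\cite{PS18}. To our knowledge this is still the best deterministic bound. It is also the cost of building the SSS and HSS representations in~\cite{PSV23}, by algorithms that receive a bound on $s$ as input. For a sparse matrix of size $|M|$, Pernet, Signargout and Villard~\cite{PSV23} give a Monte Carlo algorithm in $O(s|M|+ns^{\omega-1}\log(n/s))$.

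We improve the deterministic bound. Our algorithm takes $M$ and positive integers $t_k\ge s_k$. It trusts these bounds, but the choice $t_k=n$ is always valid, so no prior knowledge is required. Let $\omega_\gamma$ be the exponent of the $n\times n^\gamma$ by $n^\gamma\times n$ product. Theorem~\ref{th:main} computes all local orders and the Bruhat generator with the following costs.
\begin{itemize}
\item With no prior knowledge, the cost is $O(n^{\omega_\gamma+\eps})$ when $s\le n^\gamma$.
\item With bounds $t_k$, it is $\SO(|M|+\sum_k t_ks_k^{\omega-2})$. A single bound $t=O(s)$ thus gives $\SO(|M|+ns^{\omega-1})$.
\item In general it is $\SO(|M|)+O(n^\eps\cC)$, where $\cC$ is the explicit function~\eqref{eq:C} of the sequences $(t_k)$ and $(s_k)$.
\end{itemize}
The algorithm uses an element of multiplicative order at least $10n$. Small finite fields are handled by an extension, within the same bounds.

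Theorem~\ref{th:lower} shows that the third estimate is optimal up to $n^\eps$ for every pair of sequences. This lower bound concerns dense inputs and deterministic computation trees over an algebraically closed field of characteristic zero. Table~\ref{tab} shows the case of a single bound $t\le n$.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Setting & \cite{Per16,PSV23} & Theorem~\ref{th:main} & Theorem~\ref{th:lower}\\
\midrule
no bound, $s\le n^\gamma$ & $O(n^{2+\gamma(\omega-2)})$ & $O(n^{\omega_\gamma+\eps})$ & $\Omega(n^{\omega_\gamma})$\\
bound $t$, $s\le t^\gamma$ & $O(n^2t^{\gamma(\omega-2)})$ & $O(n^\eps(n^2+nt^{\omega_\gamma-1}))$ & $\Omega(n^2+nt^{\omega_\gamma-1})$\\
bound $t=O(s)$ & $O(n^2s^{\omega-2})$ & $\SO(n^2+ns^{\omega-1})$ & $\Omega(n^2+ns^{\omega_1-1})$\\
\bottomrule
\end{tabular}
\caption{Deterministic cost for a dense matrix. The last column assumes an algebraically closed field of characteristic zero.}\label{tab}
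\end{table}

The function $\gamma\mapsto\omega_\gamma$ is convex and equals $2$ for $\gamma\le0.32$~\cite{VXXZ24}. Unless $\omega_1=2$, the first row is therefore a polynomial improvement for every $0<\gamma<1$. Recent preprints give $\omega_1\le9/4$ and $\omega_{1/2}=2$~\cite{OAI26,ABZ26,Uzn26}. With these values the cost is $O(n^{2+\eps})$ up to $s=n^{1/2}$ without a bound, and up to $s=n^{4/5}$ with a bound $t=O(s)$. The earlier exponents at these two points are $2.125$ and $2.2$. Our proofs do not depend on any such value.

Section~\ref{sec:prelim} recalls the Bruhat generator and defines $\cC$. Section~\ref{sec:block} factors one block of low rank, using the rank condensers of~\cite{FS12,GK16,FG15}. Section~\ref{sec:orders} assembles the generator. It replaces the quadrants of~\cite{Per16} by tiles whose distance to the diagonal is comparable to their size, and reduces the work on each tile to one elimination of small rank. This is what lets the cost follow the local orders rather than their maximum. Section~\ref{sec:lower} proves the lower bounds.

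We count operations in $K$, including zero tests. The size $|M|$ is $n^2$ for a dense array, and $n$ plus the number of non-zero entries for a sparse one. We let $\omega>2$ be any constant such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations, and $\eps>0$ be any constant. The notation $\SO$ hides powers of $\log n$.

\section{Preliminaries}\label{sec:prelim}

\subsection{The rank profile matrix and the Bruhat generator}

We single out the decomposition produced by Gaussian elimination with lexicographic pivoting~\cite{DPS15}, because we will need its uniqueness.

\begin{definition}
A \emph{normal decomposition} of a matrix $A$ is an expression $A=\sum_{p=1}^r\ell_pu_p$, with columns $\ell_p$ and rows $u_p$, such that:
\begin{enumerate}
\item the first non-zero entry of $\ell_p$ is a $1$ at position $i_p$, and $i_1<\dots<i_r$;
\item the first non-zero entry of $u_p$ is at position $j_p$, and $u_q(j_p)=0$ for all $q>p$.
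\end{enumerate}
The positions $(i_p,j_p)$ are its \emph{pivots}.
\end{definition}

\begin{lemma}\label{lem:normal}
Every matrix has a unique normal decomposition. The rank of any leading submatrix is the number of pivots that it contains.
\end{lemma}

\begin{proof}
Let $A\ne0$. The conditions force $u_1$ to be the first non-zero row of $A$, and $\ell_1$ to be $A_{*,j_1}/u_1(j_1)$. With these choices, $A-\ell_1u_1$ vanishes in rows $1,\dots,i_1$ and in column $j_1$. Existence and uniqueness follow by induction.

A leading submatrix only receives contributions from the pivots that it contains. The corresponding truncated columns $\ell_p$ have distinct leading positions, so they are independent. The same holds for the rows $u_p$.
\end{proof}

Moving the pivot rows and columns to the front turns the normal decomposition into a PLUQ decomposition revealing the rank profile matrix.

\begin{lemma}\label{lem:factored}
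Given $X$ and $Y$ with $w$ columns and at most $m$ rows, the normal decomposition of $A=XY^T$ can be computed in $O(mw^{\omega-1})$ operations.
\end{lemma}

\begin{proof}
If $w>m$, replace $(X,Y)$ by $(A,\mathsf I)$, in $O(wm^{\omega-1})$ operations. So assume $w\le m$. The row rank profile of an $m\times w$ matrix is computed in $O(mw^{\omega-1})$ operations~\cite{JPS13}.

Let $Y_0$ consist of rows of $Y$ forming a basis of its row space. Then $XY_0^T$ has the same column space as $A$, hence the same row rank profile $i_1,\dots,i_r$. Form these $r$ rows of $A$. Their normal decomposition has the same rows $u_p$ as that of $A$.

To compute it, split them into two halves $A_1,A_2$. Decompose $A_1=L_1U_1$ recursively, with pivot columns $J_1$. Then decompose $A_2-(A_2)_{*,J_1}((U_1)_{*,J_1})^{-1}U_1$ recursively. The cost satisfies $T(r)\le2T(r/2)+O(mr^{\omega-1})$, so it is $O(mr^{\omega-1})$. If $U$ has rows $u_p$ and $J=(j_1,\dots,j_r)$, the $\ell_p$ are the columns of $A_{*,J}(U_{*,J})^{-1}$.
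\end{proof}

For an $n\times n$ matrix, $\Left$ keeps the entries $(i,j)$ with $i+j\le n$ and sets the others to zero. A matrix $A$ is left triangular if $A=\Left(A)$. Let $e_i$ be the $i$-th unit column. The \emph{Bruhat generator}~\cite{Per16} associated with the normal decomposition of such a matrix is
\[
\cL=\Left\Big(\sum_p\ell_pe_{j_p}^T\Big),\qquad
\cE=\Left\Big(\sum_pe_{i_p}e_{j_p}^T\Big),\qquad
\cU=\Left\Big(\sum_pe_{i_p}u_p\Big).
\]
It satisfies $A=\Left(\cL\cE^T\cU)$. The compact generator of~\cite{Per16} is obtained from it by rearranging coefficients.

Let $M^+$ and $M^-$ be the strictly upper and lower parts of $M$, and let $\mathsf J_n$ be the reversal matrix. The generator of $M$ consists of its diagonal and the generators of the left triangular matrices $M^+\mathsf J_n$ and $\mathsf J_nM^-$. By Lemma~\ref{lem:normal}, counting pivots in their leading $k\times(n-k)$ submatrices gives $r_L$, $r_U$ and all the local orders.

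\subsection{Rectangular products}

Let $\MM(t,r)$ be the cost of multiplying a $t\times r$ matrix by an $r\times t$ matrix. For $0\le\gamma\le1$, let $\omega_\gamma$ be the infimum of the $\theta$ such that $\MM(t,\lceil t^\gamma\rceil)=O(t^\theta)$. Splitting the inner dimension gives
\begin{equation}\label{eq:lip}
\omega_0=2,\qquad 0\le\omega_{\gamma'}-\omega_\gamma\le\gamma'-\gamma\quad\text{for }\gamma\le\gamma'.
\end{equation}
For real numbers $1\le r\le t$, put
\[
\mu(t,r)=t^{\omega_\gamma-1}\quad\text{where }r=t^\gamma .
\]
In particular $\mu(t,1)=t$ and $\mu(r,r)=r^{\omega_1-1}$.

\begin{lemma}\label{lem:mu}
The function $\mu$ is non-decreasing in each argument, and $\mu(ct,cr)\le c^2\mu(t,r)$ for $c\ge1$. Moreover $\MM(t,r)=O(t^{1+\eps}\mu(t,r))$, uniformly for integers $1\le r\le t$.
\end{lemma}

\begin{proof}
Monotonicity in $r$ is clear, as is monotonicity in $t$ when $r=1$. For $r>1$ we have $\mu(t,r)=r^{(\omega_\gamma-1)/\gamma}$. This exponent is non-increasing in $\gamma$: for $\gamma\le\gamma'$, inequality~\eqref{eq:lip} and $\omega_\gamma-1\ge\gamma$ give
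\[
\omega_{\gamma'}-1\le\omega_\gamma-1+\gamma'-\gamma\le(\omega_\gamma-1)\gamma'/\gamma .
\]
Next write $cr=(ct)^{\gamma'}$, so that $(ct)^{\gamma'-\gamma}=c^{1-\gamma}$. Since $\omega_\gamma\le2+\gamma$, we get
\[
\mu(ct,cr)\le(ct)^{\omega_\gamma-1}c^{1-\gamma}\le c^2\mu(t,r).
\]
For the last claim, round $\gamma$ up to a point of a fixed finite grid of mesh at most $\eps/2$, and use~\eqref{eq:lip}.
\end{proof}

A \emph{dyadic interval} is a set $D_{m,q}=\{qm+1,\dots,(q+1)m\}$, where $m$ is a power of two and $q\ge0$. Let $\mathbf t=(t_k)$ and $\mathbf s=(s_k)$ be integer sequences with $0\le s_k\le t_k$. For a dyadic interval $D\subseteq\{1,\dots,n-1\}$, put
\[
t_D=\min\big(|D|,\min_{k\in D}t_k\big),\qquad s_D=\min\big(|D|,\min_{k\in D}s_k\big).
\]
The quantity that governs the complexity is the following sum over these intervals:
\begin{equation}\label{eq:C}
\cC(\mathbf t,\mathbf s)=\sum_{D:\ s_D\ge1}|D|\,\mu(t_D,s_D).
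\end{equation}
It is non-decreasing in each $s_k$ and each $t_k$.

\begin{lemma}\label{lem:sum}
If $\mathbf s$ is the sequence of local orders of a matrix, then $\sum_ks_k^{\omega_1-1}\le16\,\cC(\mathbf t,\mathbf s)$.
\end{lemma}

\begin{proof}
Set $s_k=0$ for $k\ge n$. Going from $k$ to $k+1$ adds one row or column to each off-diagonal block and removes another, so $|s_{k+1}-s_k|\le1$.

If $s_k\ge1$, let $m$ be the power of two with $m\le(s_k+1)/2<2m$, and let $D$ be the dyadic interval of length $m$ containing $k$. All local orders in $D$ are at least $s_k-m+1\ge m$. Hence $D\subseteq\{1,\dots,n-1\}$ and $s_D=t_D=m>s_k/4$. This gives $s_k^{\omega_1-1}\le16\mu(t_D,s_D)$. Each $D$ is used for at most $|D|$ indices $k$.
\end{proof}

\section{Factoring a block of low rank}\label{sec:block}

In this section and the next, $g\in K$ has multiplicative order at least $10n$, possibly infinite. Remark~\ref{rem:field} explains how to obtain it. The blocks considered here are $m\times m$ with $m\le n$, and are indexed from $0$.

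\subsection{A rank condenser}

For $1\le h\le m$ and $0\le b<\nu_h=\lceil4m/h\rceil$, define the $2h\times m$ matrix
\[
W_{h,b}=\big(g^{(2hb+i)j}\big)_{0\le i<2h,\ 0\le j<m}.
\]
These are consecutive slices of a Vandermonde matrix with $2h\nu_h\le10m$ distinct nodes. The construction is due to Forbes and Shpilka~\cite{FS12}. The multiplicity argument below is that of Guruswami and Kopparty~\cite{GK16}, and the averaging is that of Forbes and Guruswami~\cite{FG15}.

\begin{lemma}\label{lem:condense}
If $R$ has rank $\rho$ with $1\le\rho\le h$, then $\rank(W_{h,b}RW_{h,b}^T)>\rho/2$ for some $b<\nu_h$.
\end{lemma}

\begin{proof}
Write $R=VV'^T$, where $V$ and $V'$ have $\rho$ columns. Put $\delta_b=\rho-\rank(W_{h,b}V)$, and define $\delta'_b$ likewise from $V'$.

View the columns of $V$ as polynomials $f_1,\dots,f_\rho$ of degree less than $m$. After column operations, which do not change $\delta_b$, their degrees $d_j$ are distinct. Let $F(x)=(f_j(g^ix))_{0\le i<\rho,\,1\le j\le\rho}$. The coefficient of $x^{\sum d_j}$ in $\det F$ is a non-zero multiple of the Vandermonde determinant of the $g^{d_j}$. So $\det F$ is non-zero, of degree at most $\rho(m-1)$.

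For $0\le c\le h$, the matrix $F(g^{2hb+c})$ consists of rows of $W_{h,b}V$. Its corank is thus at least $\delta_b$, and $\det F$ vanishes at $g^{2hb+c}$ to order at least $\delta_b$. All these points are distinct. Hence $(h+1)\sum_b\delta_b\le\rho(m-1)$, and $\sum_b\delta_b<\rho\nu_h/4$.

The same holds for the $\delta'_b$, so $\delta_b+\delta'_b<\rho/2$ for some $b$. By Sylvester's inequality, $W_{h,b}RW_{h,b}^T$ has rank at least $\rho-\delta_b-\delta'_b$.
\end{proof}

All the condensed blocks can be computed together, by the grouping along anti-diagonals used in~\cite{FS12}.

\begin{lemma}\label{lem:eval}
The $\nu_h$ matrices $W_{h,b}BW_{h,b}^T$ can be computed in $\SO(|B|+mh)$ operations in total. For one given $b$, so can $W_{h,b}B$ and $BW_{h,b}^T$. If $X$ has $w$ columns, all the $W_{h,b}X$ can be computed in $\SO(mw)$ operations.
\end{lemma}

\begin{proof}
We use standard fast polynomial arithmetic~\cite{GG13}. Given $N$ pairs $(c_i,x_i)$, the power sums $\sum_ic_ix_i^d$ for $0\le d<4h$ are the first coefficients of $\sum_ic_i/(1-x_iz)$. Adding the fractions along a binary tree and expanding the result takes $\SO(N+h)$ operations. Rescaling the $c_i$ shifts the range of $d$. Applying this to each column or row of $B$ gives the second claim.

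Every entry required in the first claim has the form
\[
\sum_{i,j}B_{i,j}\,g^{ai+(a+d)j}=\sum_{k=0}^{2m-2}g^{ak}\sum_{i+j=k}B_{i,j}\,g^{dj},
\qquad 0\le a<10m,\quad|d|<2h.
\]
The inner sums are power sums along the anti-diagonals, and cost $\SO(|B|+mh)$ in total. For each $d$, the outer sums are the values of one polynomial of degree less than $2m$ at $10m$ points, and cost $\SO(m)$. The third claim amounts to $w$ such evaluations.
\end{proof}

\subsection{An algorithm sensitive to the rank}

Algorithm~\ref{alg:factor} uses the condenser at two scales. Small blocks, whose size follows the true rank, find the factors. Large blocks, whose size is the supplied bound, only check that nothing is left. The residual $R=B-XY^T$ is never formed.

\begin{algorithm}[ht]
\caption{Factor}\label{alg:factor}
\begin{algorithmic}[1]
\Require an $m\times m$ matrix $B\ne0$ and an integer $t$ with $\rank B\le t\le m$
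\Ensure $X,Y$ with $\rank B$ columns, such that $B=XY^T$
\State $X,Y\gets$ matrices with no column; $h\gets1$
\Repeat
 \For{$\lfloor\log_2m\rfloor+1$ rounds}
  \State compute $Z_b=W_{h,b}BW_{h,b}^T-(W_{h,b}X)(W_{h,b}Y)^T$ for all $b<\nu_h$
  \State choose $b$ for which $\rho=\rank Z_b$ is maximal
  \If{$\rho>0$}
   \State select $P$ and $Q$, each made of $\rho$ rows of $W_{h,b}$, with $PRQ^T$ invertible
   \State append $RQ^T(PRQ^T)^{-1}$ to $X$ and $(PR)^T$ to $Y$, simultaneously\label{step:append}
  \EndIf
 \EndFor
 \State $h\gets\min(2h,t)$
\Until{$W_{t,b}BW_{t,b}^T=(W_{t,b}X)(W_{t,b}Y)^T$ for all $b<\nu_t$}
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:factor}
Algorithm~\ref{alg:factor} is correct. With $r=\rank B$, it performs $O(\log 2r)$ stopping tests, each costing $\SO(|B|+\frac mt\MM(t,r))$, and $\SO(|B|+mr^{\omega-1})$ other operations.
\end{lemma}

\begin{proof}
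Step~\ref{step:append} is Wedderburn's rank reduction. It replaces $R$ by the Schur complement of $PRQ^T$ in
\[
\begin{bmatrix}PRQ^T&PR\\RQ^T&R\end{bmatrix},
\]
a matrix with the same rank as $R$. The rank of $R$ therefore drops by exactly $\rho$. So $X$ and $Y$ always have $r-\rank R$ columns.

Since $\rank R\le t$, Lemma~\ref{lem:condense} shows that the stopping test succeeds if and only if $R=0$. Once $h\ge r$, the same lemma shows that each round at least halves $\rank R$, so the inner loop ends with $R=0$. Hence the outer loop runs $O(\log2r)$ times, and $h<2r$ in every round.

A round applies Lemma~\ref{lem:eval}, at cost $\SO(|B|+mr)$. It multiplies $O(m/h)$ pairs of matrices of sizes at most $2h\times r$ and $r\times2h$, at total cost $O(mrh^{\omega-2})$. The eliminations on the $Z_b$ cost $O(mh^{\omega-1})$, and provide $P$, $Q$ and the submatrix $PRQ^T$ of $Z_b$. The products
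\[
RQ^T=BQ^T-X(QY)^T,\qquad PR=PB-(PX)Y^T
\]
and step~\ref{step:append} cost a further $O(mr^{\omega-1})$.

A stopping test costs $\SO(|B|+mt)+O(\frac mt\MM(t,r))$, and $\MM(t,r)\ge t^2$.
\end{proof}

\section{Computing the orders and the generator}\label{sec:orders}

\subsection{Tiling the triangular parts}

The rank of the upper right quadrant of $M$ is controlled by a single local order. A tile of size $m$ at distance $m$ from the diagonal is controlled by $m$ of them, and its cost can be shared among these. We therefore use the partition familiar from multipole methods and hierarchical matrices~\cite{Hac99}.

The \emph{tiles} of the strictly upper triangle are of two kinds:
\begin{itemize}
\item the sets $D_{m,q}\times D_{m,q'}$ with $q'-q\ge2$ and $\lfloor q'/2\rfloor-\lfloor q/2\rfloor\le1$, whose \emph{window} is $D_{m,q+1}$;
\item the cells $(k,k+1)$, whose window is $\{k\}$, and for which $m=q'-q=1$.
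\end{itemize}
Tiles are truncated at column $n$, and empty ones are discarded. We call $m$ the size of the tile. The \emph{shadow} of a tile $I\times J$ is the set of cells $(i,j)$ with $i\le\max I$ and $j\ge\min J$.

\begin{lemma}\label{lem:tiles}
The tiles partition the strictly upper triangle, and have the following properties.
\begin{enumerate}
\item Each dyadic interval is the window of at most three tiles.
\item The shadow of a tile lies in $M_{1..k,\,k+1..n}$ for every $k$ in its window.
\item If the tiles are sorted by decreasing $m$, then by decreasing $q'-q$, the shadow of each tile is covered by that tile and earlier ones.
\end{enumerate}
\end{lemma}

\begin{proof}
For a cell $(i,j)$ with $j\ge i+2$, let $d_m=q'-q$, where $i\in D_{m,q}$ and $j\in D_{m,q'}$. We have $d_1\ge2$, and $d_m=0$ for large $m$. Also $d_m\le1$ implies $d_{2m}\le1$. So the cell lies in exactly one tile, whose size is the largest $m$ with $d_m\ge2$.

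Tiles of the first kind have $q'\in\{q+2,q+3\}$, which gives~(1). Every $k$ in the window satisfies $\max I\le k<\min J$, which gives~(2). A cell in the shadow but outside the tile has $d_m>q'-q\ge1$. It thus belongs to a larger tile, or to one of the same size with a larger difference. This gives~(3).
\end{proof}

Reversing the columns gives a tiling of the left triangle of $M^+\mathsf J_n$. The shadow of a tile becomes the leading submatrix that ends at its bottom right corner. Since $\mathsf J_nM^-$ is the transpose of $(M^T)^+\mathsf J_n$, the transposed tiling serves for the lower part, with the same windows.

\subsection{Elimination on one tile}

Updates are delayed until they are needed, as in the Crout scheme of~\cite{PSV23}. Here, however, a tile only computes the coefficients of the generator located inside it. It must both find its own pivots and extend the rows and columns of earlier pivots that cross it. One bordered matrix does both.

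\begin{lemma}\label{lem:tile}
Let $A$ be left triangular. Let $I\times J$ be a product of intervals of length at most $m$, contained in the left triangle. Let $\sigma$ be the rank of the leading submatrix $A'=A_{1..\max I,\,1..\max J}$. Suppose that we know:
\begin{itemize}
\item the entries of $\cL,\cE,\cU$ at all positions of $A'$ outside $I\times J$;
\item a factorization $A_{I,J}=XY^T$ with at most $\sigma$ columns.
\end{itemize}
Then $\cL_{I,J}$, $\cE_{I,J}$ and $\cU_{I,J}$ can be computed in $O(m\sigma^{\omega-1})$ operations.
\end{lemma}

\begin{proof}
Split the $\sigma$ pivots contained in $A'$ into four classes:
\[
\begin{array}{c|cc}
 & j_p\notin J & j_p\in J\\\hline
i_p\notin I & 0 & 1\\
i_p\in I & 2 & 3
\end{array}
\]
For each class $c$, let $L_c$ have the columns $\ell_p$ restricted to $I$, and let $U_c$ have the rows $u_p$ restricted to $J$, in order of increasing $i_p$. Then $A_{I,J}=\sum_{c=0}^3L_cU_c$.

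The generator stores $\ell_p$ in column $j_p$ and $u_p$ in row $i_p$. So $L_0,U_0,U_1,L_2$ are known. The coefficients to be computed are those of $L_1,U_2,L_3,U_3$. Consider
\begin{equation}\label{eq:border}
T=\begin{bmatrix}0&U_1\\L_2&XY^T-L_0U_0\end{bmatrix}
=\begin{bmatrix}\mathsf I&0&0\\L_1&L_2&L_3\end{bmatrix}
\begin{bmatrix}0&U_1\\\mathsf I&U_2\\0&U_3\end{bmatrix}.
\end{equation}
We claim that the right-hand side, with its terms sorted by $i_p$, is the normal decomposition of $T$.

Each column of the left factor starts with a $1$. This entry is in the border for class~1, and in row $i_p$ for classes 2 and~3. Pivots of class~1 lie above $I$, so these leading positions are ordered like the $i_p$. This is the first condition.

A row of class~2 in the right factor starts in its own border column, where all other rows vanish. A row of class 1 or~3 starts in column $j_p$. The later rows vanish there, because $u_q(j_p)=0$ for $q>p$. This is the second condition, and the claim follows.

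By uniqueness, the normal decomposition of $T$ yields $L_1,U_2,L_3,U_3$ and the pivots of class~3. The class of each term is read from the position of its pivot. Classes 1 and~2 have at most $m$ pivots each, so $T$ has at most $2m$ rows and columns. The middle expression in~\eqref{eq:border} writes $T$ as a sum of at most $2\sigma$ known products of a column by a row. Lemma~\ref{lem:factored} concludes.
\end{proof}

\subsection{The complete algorithm}

\begin{algorithm}[ht]
\caption{Tiled-Bruhat}\label{alg:main}
\begin{algorithmic}[1]
\Require an $n\times n$ matrix $M$ and positive integers $t_k\ge s_k$ (by default $t_k=n$)
\Ensure the Bruhat generator, the local orders and the quasiseparable orders of $M$
\For{$A\in\{M^+\mathsf J_n,\ \mathsf J_nM^-\}$}
 \For{each tile $I\times J$, with window $D$, in the order of Lemma~\ref{lem:tiles}}
  \State $B\gets A_{I,J}$, padded with zeros to size $|D|\times|D|$
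  \State $(X,Y)\gets\textsc{Factor}(B,t_D)$, or empty factors if $B=0$; remove the padding
  \State compute $\cL_{I,J},\cE_{I,J},\cU_{I,J}$ by Lemma~\ref{lem:tile}
 \EndFor
 \State count the pivots in each leading $k\times(n-k)$ submatrix
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:main}
Let $K$ be a field, given with an element of multiplicative order at least $10n$. Let $M\in K^{n\times n}$ have unknown local orders $s_k$, and let positive integers $t_k\ge s_k$ be given. Algorithm~\ref{alg:main} deterministically computes the local orders, the orders $(r_L,r_U)$ and the Bruhat generator of $M$. Its cost satisfies both bounds
\begin{gather}
\SO\Big(|M|+\sum_kt_ks_k^{\omega-2}\Big),\label{eq:square}\\
\SO(|M|)+O\big(n^\eps\,\cC(\mathbf t,\mathbf s)\big).\label{eq:rect}
\end{gather}
In particular, with the trivial bounds $t_k=n$, it costs $O(n^{\omega_\gamma+\eps})$ on every matrix of order $s\le n^\gamma$.
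\end{theorem}

\begin{proof}
Consider a tile with window $D$ and size $m=|D|$. Let $r$ be its rank and $\sigma$ the rank of its shadow. By Lemma~\ref{lem:tiles}(2), $r\le\sigma\le\min_{k\in D}s_k$. As $r\le m$, we get $r\le s_D\le t_D$, so the call to \textsc{Factor} is valid. By Lemma~\ref{lem:tiles}(3), the data required by Lemma~\ref{lem:tile} have already been computed. Correctness follows by induction on the tiles.

Each index $k$ belongs to the windows of $O(\log n)$ tiles, and $m\sigma^{\omega-1}\le\sum_{k\in D}s_k^{\omega-1}$. So all applications of Lemma~\ref{lem:tile} together cost
\begin{equation}\label{eq:elim}
O\Big(\log n\sum_ks_k^{\omega-1}\Big).
\end{equation}
By Lemma~\ref{lem:factor}, factoring a non-zero tile costs
\begin{equation}\label{eq:tilecost}
\SO\Big(|B|+mr^{\omega-1}+\frac m{t_D}\MM(t_D,r)\Big).
\end{equation}
The terms $|B|$ sum to $\SO(|M|)$.

Since $\MM(t,r)=O(t^2r^{\omega-2})$, the other two terms of~\eqref{eq:tilecost} are $O(mt_Ds_D^{\omega-2})$, hence $O(\sum_{k\in D}t_ks_k^{\omega-2})$. Summing over the tiles and adding~\eqref{eq:elim} gives~\eqref{eq:square}.

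For~\eqref{eq:rect}, take $\omega=\omega_1+\eps/2$. By Lemma~\ref{lem:mu}, the same two terms are $O(n^{\eps/2}m\,\mu(t_D,s_D))$. A non-zero tile has $s_D\ge1$, so by Lemma~\ref{lem:tiles}(1) they sum to $O(n^{\eps/2}\cC)$. By Lemma~\ref{lem:sum}, the cost~\eqref{eq:elim} is $\SO(n^{\eps/2}\cC)$. The remaining factor $n^{\eps/2}$ absorbs the logarithms.

Finally, if $s\le n^\gamma$, then $\cC=O(n\log n\cdot\mu(n,n^\gamma))=O(n^{\omega_\gamma}\log n)$.
\end{proof}

\begin{remark}\label{rem:field}
In characteristic zero, take $g=2$. In general, $g$ is found in $\SO(n)$ operations from any list of $10n$ distinct non-zero elements. Given an element of order $o<10n$, pick $x$ in the list with $x^o\ne1$, and compute its first $10n$ powers. Either $x$ is suitable, or its order $o'$ is now known. In the latter case a product of powers of the two elements has order $\operatorname{lcm}(o,o')\ge2o$, and we repeat.

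If $|K|\le10n$, run the algorithm in an extension of degree $O(\log n)$, which can be built deterministically~\cite{Sho90}. This costs a polylogarithmic factor. The output has its coefficients in $K$, by uniqueness of the normal decomposition.
\end{remark}

\begin{remark}
The dependence on local orders matters even when no bound is supplied. Let $M$ be a dense matrix of order $1$, plus an arbitrary $w\times w$ diagonal block at an unknown position. Intervals with $s_D\ge2$ lie within that block and contribute $O(w^{\omega_1}\log n)$ to $\cC$. The others contribute $O(n^2)$. The cost is thus $O(n^\eps(n^2+w^{\omega_1}))$, although the order of $M$ can be $\Theta(w)$.
\end{remark}

\subsection{Sparse matrices without a bound}

Another stopping test gives a deterministic counterpart, up to logarithmic factors, of the Monte Carlo bound of~\cite{PSV23}.

\begin{corollary}
Over the same fields, and without any bound on the orders, the output of Theorem~\ref{th:main} can be computed deterministically in $\SO((s+1)|M|+\sum_ks_k^{\omega-1})$ operations.
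\end{corollary}

\begin{proof}
Run \textsc{Factor} with $t=m$. By Lemma~\ref{lem:factor} and~\eqref{eq:elim}, it suffices to test $B=XY^T$ in $O(r|B|+mr^{\omega-1})$ operations, when $X$ has at most $r$ columns.

Sort the rows by increasing number of non-zero entries in $B$, and let $I$ be the row rank profile of $X$ in this order. Compute $C$ with $X=CX_{I,*}$. Then $B=XY^T$ if and only if $B_{I,*}=X_{I,*}Y^T$ and $B=CB_{I,*}$. Computing $C$ and checking the first equality cost $O(mr^{\omega-1})$. Row $i$ of $CB_{I,*}$ combines at most $r$ rows of $B$, none of which has more non-zero entries than row $i$. So the second equality is checked in $O(r|B|)$ operations.
\end{proof}

\section{Lower bounds}\label{sec:lower}

In this section $K$ is algebraically closed of characteristic zero. An algorithm for a given input size is a finite \emph{computation tree}~\cite[Chapter~4]{BCS97}. Each node either applies an arithmetic operation to inputs, constants or earlier results, or branches on a zero test. No division by zero occurs on a valid input. The leaves carry the discrete part of the output, such as orders or pivot positions. The algorithms of~\cite{Per16} and Algorithm~\ref{alg:main} are of this kind.

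The border rank $\brk(\beta)$ of a bilinear map $\beta$ is the least $N$ such that its tensor lies in the Zariski closure of the tensors of rank at most $N$. This agrees with the definition by approximate algorithms~\cite[Chapter~20]{BCS97}. We use Sch\"onhage's asymptotic sum inequality~\cite{Sch81}, in the rectangular form stated in~\cite[Section~1.2]{LeG12}. If $1\le b\le a$ and $\beta$ consists of $q$ independent products of an $a\times b$ matrix by a $b\times a$ matrix, then
\begin{equation}\label{eq:schonhage}
\brk(\beta)\ge q\,a\,\mu(a,b).
\end{equation}
For $a=1$ this is the trivial bound $\brk(\beta)\ge q$.

\subsection{Testing a bilinear identity}

The principle that checking a product is as hard as computing it is not new. Differential lower bounds for decision problems go back to Lickteig~\cite{Lic90}. Andrews~\cite{And22} bounds the complexity of determinantal ideals by border rank, and Chen~\cite{Che26} shows that verifying and computing real matrix products have the same exponent. We need a version for arbitrary bilinear maps that locates the cost on accepted inputs, so we give a proof. Its treatment of second derivatives follows Strassen~\cite{Str73}.

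\begin{lemma}\label{lem:test}
Let $\beta:K^d\times K^{d'}\to K^c$ be bilinear. A computation tree that decides, for all $(x,y,z)$, whether $z=\beta(x,y)$ performs at least $\brk(\beta)/2$ multiplications and divisions on some accepted input.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the graph of $\beta$. Put $F=K(x,y)$ and $\eta=z-\beta(x,y)$. The local ring of the input space along $\Gamma$ is $\mathcal O=F[\eta]_{(\eta)}$. It has dimension $c$ and completion $F[[\eta]]$.

\emph{The generic path.} As $\Gamma$ is irreducible, all points of a dense open subset of $\Gamma$ follow the same accepting path. Every result on this path is an element of $\mathcal O$. Let $N$ be the number of multiplications and divisions on the path, and let $f_1,f_2,\dots$ be the tested results that vanish on $\Gamma$.

The divisors and the other tested results are defined and non-zero on an open set meeting $\Gamma$. Any common zero of the $f_i$ in that set follows the path, so it lies in $\Gamma$. By the Nullstellensatz, the $f_i$ generate an ideal of $\mathcal O$ containing a power of each $\eta_l$.

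Since $K$ is infinite, there are $K$-linear combinations $\phi_1,\dots,\phi_c$ of the $f_i$ that form a system of parameters of $\mathcal O$. Indeed, each can be chosen outside the finitely many minimal primes of the ideal generated by the preceding ones. Then $F[[\phi]]$ is a power series ring in $c$ variables, and $F[[\eta]]$ is finite over it. In particular the $\phi_i$ are algebraically independent over $F$. In characteristic zero, the Jacobian matrix $(\partial\phi_i/\partial z_l)$ is therefore invertible over $F(z)$.

\emph{A nearby level set.} Let $w_1,\dots,w_c,\tau$ be indeterminates, and let $E$ be an algebraic closure of $F(w)$. The field $\mathbb P$ of Puiseux series in $\tau$ over $E$ is algebraically closed. The substitution $\phi_i\mapsto\tau w_i$ embeds $F[[\phi]]$ in $E[[\tau]]$, and so extends to an embedding of $F[[\eta]]$ in $\mathbb P$. We use it to view $F(z)$ as a subfield of $\mathbb P$.

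By integrality, all elements of $F[[\eta]]$ have non-negative valuation. A power of $\eta_l$ lies in the ideal $(\phi_1,\dots,\phi_c)$, so $\eta_l$ has positive valuation.

The derivations $\partial_{x_i}$ and $\partial_{y_j}$ of $F(w)$ extend to $E$, and then to $\mathbb P$ coefficient by coefficient. They do not decrease valuations. For $u\in\mathbb P$, let $H(u)$ be the $d\times d'$ matrix $(\partial_{x_i}\partial_{y_j}u)$. If $B_l$ is the matrix of the $l$-th component of $\beta$, then
\begin{equation}\label{eq:hess}
H(\phi_i)=H(\tau w_i)=0,\qquad H(z_l)=B_l+H(\eta_l),
\end{equation}
and all entries of $H(\eta_l)$ have positive valuation.

\emph{Second derivatives along the path.} We have
\[
H(uv)=uH(v)+vH(u)+(\partial_xu)(\partial_yv)^T+(\partial_xv)(\partial_yu)^T.
\]
Apply this identity to each multiplication on the path, and to $u=(u/v)\cdot v$ for each division. Let $\mathcal S$ be the $\mathbb P$-span of the $2N$ matrices of rank at most one that appear. By induction along the path, every result $u\in F(z)$ satisfies
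\[
H(u)\equiv\sum_l\frac{\partial u}{\partial z_l}\,H(z_l)\pmod{\mathcal S}.
\]
Indeed, this holds for constants and inputs, and both sides obey the sum, product and quotient rules modulo $\mathcal S$. By linearity it holds for each $\phi_i$. As $H(\phi_i)=0$ and the Jacobian matrix is invertible, every $H(z_l)$ belongs to $\mathcal S$. So the tensor with slices $H(z_l)$ has rank at most $2N$ over $\mathbb P$.

A polynomial over $K$ that vanishes on all tensors of rank at most $2N$ also does so over $\mathbb P$. Evaluate it at the slices $H(z_l)$ and take the constant term in $\tau$. By~\eqref{eq:hess}, it vanishes at $\beta$. Hence $\brk(\beta)\le2N$.
\end{proof}

\subsection{Cost of computing the orders}

\begin{theorem}\label{th:lower}
Let $K$ be algebraically closed of characteristic zero, and consider computation trees on dense $n\times n$ matrices.
\begin{enumerate}
\item Let $1\le s\le t\le n$. A tree that computes $(r_L,r_U)$ for all matrices of order at most $t$ performs
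\[
\Omega\big(n^2+n\,\mu(t,s)\big)
\]
operations on some matrix of order at most $s$.
\item Let $\mathbf t,\mathbf s$ be any integer sequences with $0\le s_k\le t_k$ and $t_k\ge1$. A tree that computes the local orders of all matrices whose local orders are at most $\mathbf t$ performs
\[
\Omega\big(n^2+\cC(\mathbf t,\mathbf s)/\log^3n\big)
\]
operations on some matrix whose local orders are at most $\mathbf s$.
\end{enumerate}
Both bounds apply in particular to trees that compute a Bruhat generator with its pivot positions.
\end{theorem}

\begin{proof}
The path followed by the zero matrix must use every off-diagonal entry. Otherwise, setting an unused entry to $1$ gives a valid input with the same path and a different answer. This proves the terms $\Omega(n^2)$.

For $1\le b\le a$, take $X\in K^{a\times b}$, $Y\in K^{b\times a}$ and $Z\in K^{a\times a}$, and define the matrix of dimension $2(a+b)\le4a$
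\[
G(X,Y,Z)=\begin{bmatrix}0&V\\0&0\end{bmatrix},\qquad
V=\begin{bmatrix}\mathsf I_b&Y\\X&Z\end{bmatrix}.
\]
Its local orders are at most $\rank V=b+\rank(Z-XY)\le2a$, and the middle one equals $\rank V$.

Place $q$ such matrices $G(X_i,Y_i,Z_i)$ along the diagonal of $M$, within disjoint index intervals of length $4a$, and put zeros elsewhere. The local orders of $M$ vanish outside these intervals and are at most $2a$ inside. They are all at most $b$ if and only if $Z_i=X_iY_i$ for every $i$.

A tree that computes the orders or the local orders on this family therefore decides whether all $q$ identities hold. By Lemma~\ref{lem:test} and~\eqref{eq:schonhage}, it performs at least
\begin{equation}\label{eq:gadget}
\tfrac12\,q\,a\,\mu(a,b)
\end{equation}
operations on some member of the family of order $b$. It remains to choose the parameters.

(1) If $t<4$, the bound $\Omega(n^2)$ suffices. Otherwise take $a=\lfloor t/4\rfloor$, $b=\min(s,a)$ and $q=\lfloor n/(4a)\rfloor$. Then $2a\le t$ and $qa\ge n/8$. By Lemma~\ref{lem:mu}, $\mu(t,s)\le\mu(8a,8b)\le64\mu(a,b)$. So~\eqref{eq:gadget} is $\Omega(n\mu(t,s))$.

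(2) The intervals with $t_D<4$ contribute $O(n\log n)$ to $\cC$, which the term $n^2$ covers. Group the other intervals in~\eqref{eq:C} according to the powers of two $(m,T,S)$ defined by
\[
|D|=m,\qquad T\le t_D<2T,\qquad S\le s_D<2S.
\]
There are $O(\log^3n)$ groups, so it suffices to bound the cost from below by a constant times the contribution of any one group.

Take a group of $\nu$ intervals. They have the same length, so they are disjoint. Put $a=T/4$ and $b=\min(S,a)$, and cut each interval into $m/T$ pieces of length $4a$. This gives $q=\nu m/T$ pieces. For every $k$ in a piece, $2a\le t_k$ and $b\le s_k$. Hence the whole family is valid input, and its members of order $b$ have local orders at most $\mathbf s$. The bound~\eqref{eq:gadget} equals $\nu m\,\mu(a,b)/8$. Since $S\le T$, the contribution of the group is at most
\[
\nu m\,\mu(2T,2S)\le\nu m\,\mu(8a,8b)\le64\,\nu m\,\mu(a,b).\qedhere
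\]
\end{proof}

Theorems~\ref{th:main} and~\ref{th:lower}, with the monotonicity of $\cC$, give the following characterization.

\begin{corollary}
Let $K$ be algebraically closed of characteristic zero, and let positive bounds $\mathbf t$ be given. For every $\mathbf s\le\mathbf t$, the worst-case deterministic complexity of computing the local orders, or the Bruhat generator, on dense matrices with local orders at most $\mathbf s$ is $n^2+\cC(\mathbf t,\mathbf s)$, up to a factor $O(n^\eps)$. Algorithm~\ref{alg:main} attains it without knowing $\mathbf s$.
\end{corollary}

\section{Perspectives}

The lower bounds are proved only in characteristic zero. In positive characteristic, the Jacobian matrix in Lemma~\ref{lem:test} may be singular, and we do not know whether Theorem~\ref{th:lower} still holds. Over a fixed finite field, algorithms that are not algebraic could also be faster.

The estimate~\eqref{eq:square} hides logarithmic factors, which come from polynomial arithmetic, from the rounds of Algorithm~\ref{alg:factor} and from the levels of the tiling. It therefore brings no gain over~\cite{Per16} for dense matrices of constant order. It remains open whether a bound $t=O(s)$ allows a deterministic cost of $O(n^2+ns^{\omega-1})$, with no such factor.

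\end{document}
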